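\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Minimax Estimation of a Survival Probability\\ for Analytic Hazards When the Risk Set Vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under delayed entry, and at the end of follow-up, the probability of being at risk may vanish at one end of the time interval. Suppose that it equals the distance to that end raised to a known power $\alpha>1/2$, times a positive Lipschitz function. For positive hazards that are bounded and analytic in a given symmetric simply connected domain, or of exponential type, we find the local minimax mean squared error for a survival probability affected by that end. It is Greenwood's variance integral cut off at an explicit distance from the end, and a kernel estimator of increasing order attains it. The constant is exact in three regimes. The gain over the product-limit estimator is of second order for $\alpha<1$, is a factor $\log n/(2\log\log n)$ for $\alpha=1$, and is polynomial in $n$ for $\alpha>1$. For $\alpha=1$, which includes trials with uniform accrual, H\"older smoothness $\beta$ already gives the efficiency $2\beta+2$, and this is optimal. For $\alpha=1$ we also find the exact cost of choosing the bandwidth from the data: optimality for analytic hazards multiplies the best maximal risk over each H\"older class by $(2+o(1))\log\log n$.
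\end{abstract}

\section{Introduction}

We study how many observations can be saved by smoothing the product-limit estimator of a survival function. The usual measure is the deficiency of Hodges and Lehmann \cite{HL}, the number of extra observations that the unsmoothed estimator needs in order to do equally well. For complete data it was computed for kernel estimators by Reiss \cite{Reiss} and Falk \cite{Falk}, and Golubev and Levit \cite{GL96a,GL96b} found the optimal second-order terms. Berg and Politis \cite{BP} used infinite-order kernels and proposed the growth rate of the deficiency as a scale joining second-order gains to gains in efficiency. They reached the efficiency end of the scale only for band-limited densities; see also \cite{CMT}. For censored data they left the infinitely smooth cases untreated, and they mentioned left truncation as an extension.

This theory concerns estimators with a finite asymptotic variance. For the product-limit estimator at time $t$, that variance is proportional to Greenwood's integral $\int_0^t\lambda/y$, where $\lambda$ is the hazard and $y$ is the probability of being at risk. Conditions for its finiteness are standard \cite{Gill,Woodroofe,SW}, but two common designs violate them. If patients enter a trial at a constant rate, $y$ vanishes linearly at the longest follow-up time. In a prevalent cohort, $y$ typically vanishes linearly at time zero, and the noise created there affects the estimate at every later time.

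We show that in such designs smoothing produces gains along the whole scale. Let $y$ be a positive Lipschitz multiple of $x^\alpha$, where $x$ is the distance to the troublesome end and $\alpha>1/2$ is known. For positive analytic hazards, the local minimax mean squared error (MSE) for $S(t)$ is
\[
\frac{S(t)^2}{n}\left\{\int_{[0,t]\cap\{x\ge h_n\}}\frac{\lambda}{y}+o(h_n^{1-\alpha})\right\},
\]
where $h_n$ is an explicit multiple of $(\log n)^{-2}$. This one formula gives an exact deficiency for $\alpha<1$, an exact multiple of $(\log\log n)/n$ for $\alpha=1$, and an exact multiple of $(\log n)^{2\alpha-2}/n$ for $\alpha>1$. In the last two cases the product-limit estimator has MSE of order $(\log n)/n$ and $n^{-1/\alpha}$. Thus an analytic hazard restores the parametric rate up to logarithms, however large $\alpha$ is.

Rates for the unsmoothed estimator with small risk sets are studied in \cite{CCL,CL}, and Lai and Ying \cite{LY} proposed discarding such risk sets. The closest optimality results known to us concern other models. In Wicksell's problem the MSE has order $(\log n)/n$ \cite{GJ}, and Golubev and Levit \cite{GL98} showed that its best constant depends on the smoothness. Our H\"older result for $\alpha=1$ is an analogue of theirs. Mou, Ding, Wainwright and Bartlett \cite{MDWB} treat off-policy estimation with a vanishing propensity score over Hilbert balls. They determine the risk up to a constant factor, and their examples include polynomial rates of the kind found below for H\"older hazards and $\alpha>1$. Matching a linear estimator with a one-dimensional subfamily, as we do, is the method of Donoho and Liu \cite{DL}. The main new step is to solve the resulting extremal problem, using Jacobi polynomials, accurately enough to identify the constant in all three regimes.

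Section \ref{sec:est} gives the estimators and the minimax theorems. Section \ref{sec:def} compares them with the product-limit estimator. Section \ref{sec:band} determines, for $\alpha=1$, what a data-driven bandwidth can achieve. Proofs are in the appendix.

\section{Estimation with Kernels of Increasing Order}
\label{sec:est}

Let $\Lambda(s)=\int_0^s\lambda$ and $S=e^{-\Lambda}$. The entry and censoring times $(T_i,C_i)$ of the $n$ sampled individuals are iid, with $0\le T_i<C_i\le\infty$, and their law does not depend on $\lambda$. Given these times, the lifetimes $X_i$ are independent, with $\Prob(X_i>s\mid T_i,C_i)=S(s)/S(T_i)$ for $s\ge T_i$. We observe $T_i$, $\min(X_i,C_i)$ and $1\{X_i\le C_i\}$. This is the usual conditional form of the model with left truncation and right censoring. Put
\[
N(s)=\sum_i1\{X_i\le \min(s,C_i)\},\qquad Y(s)=\sum_i1\{T_i<s\le\min(X_i,C_i)\}.
\]
The Nelson--Aalen estimator is given by $d\hat A=dN/Y$, and the product-limit estimator is $\hat S_{PL}(t)=\prod_{s\le t}(1-\Delta\hat A(s))$. The probability of being at risk is
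\begin{equation}\label{eq:y}
y(s)=\E\left[1\{T<s\le C\}\,e^{\Lambda(T)-\Lambda(s)}\right].
\end{equation}

Fix an interval $[0,\tau]$, one of its ends $s_0\in\{0,\tau\}$, and a constant $L>1$. Write $x=x(s)=|s-s_0|$. The target is $S(t)$, where $t\in(0,\tau]$ is arbitrary if $s_0=0$, and $t=\tau$ if $s_0=\tau$. The following assumption is in force throughout.

\begin{description}
\item[Assumption $R(\alpha)$:] There is a known $\alpha>1/2$ such that $y=x^\alpha y_*$ on $(0,\tau)$. The function $y_*$ is Lipschitz and bounded away from zero and infinity, uniformly over hazards that are at most $L$ on $[0,\tau]$.
\end{description}

Two examples are of main interest. In both, $q$ is a positive Lipschitz function on $[0,\tau]$.

\emph{End of follow-up.} Let $T=0$ and $\Prob(C\ge s)=(\tau-s)^\alpha q(s)$. Then $s_0=\tau$ and $y_*=qS$. Accrual at a constant rate gives $\alpha=1$. An accrual rate that grows linearly from zero gives $\alpha=2$.

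\emph{Delayed entry.} Let $T$ have density $s^{\alpha-1}q(s)$ on $[0,\tau]$. Let $C-T$ be independent of $T$, with Lipschitz survival function $Q$. Then $s_0=0$ and
\[
y_*(s)=\int_0^1u^{\alpha-1}q(su)\,Q(s-su)\,e^{\Lambda(su)-\Lambda(s)}\,du .
\]
An entry density that is positive at zero gives $\alpha=1$.

The next three assumptions parallel those of \cite{BP}, but are imposed on the hazard. Each includes the requirement $1/L\le\lambda\le L$ on $[0,\tau]$. None restricts $\lambda$ beyond $\tau$.

\begin{description}
\item[Assumption $A(\beta)$:] With $l=\lceil\beta\rceil-1$, the derivatives of $\lambda$ up to order $l$ are bounded by $L$ on $[0,\tau]$, and $|\lambda^{(l)}(s)-\lambda^{(l)}(s')|\le L|s-s'|^{\beta-l}$ there.
\item[Assumption $B$:] The restriction of $\lambda$ to $[0,\tau]$ extends to an analytic function bounded by $L$ on $D$. Here $D\ne\mathbb C$ is a given simply connected domain that contains $[0,\tau]$ and is symmetric about the real axis, for example a strip.
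\item[Assumption $C$:] For a fixed $\nu>0$, $|\lambda^{(j)}|\le L\nu^j$ on $[0,\tau]$ for all $j$.
\end{description}

Call a hazard \emph{interior} to one of these classes if it is Lipschitz on $[0,\tau]$ and satisfies the assumption with a smaller value of $L$. For an estimator $\tilde S$ of $S(t)$, define
\[
R_n(\tilde S,\lambda)=\frac{n\,\E_\lambda(\tilde S-S(t))^2}{S(t)^2},\qquad
G_\lambda(h)=\int_{[0,t]\cap\{x\ge h\}}\frac{\lambda(s)}{y(s)}\,ds,\qquad
\sigma^2=\frac{\lambda(s_0)}{y_*(s_0)} .
\]
We drop the subscript of $G$ when no confusion can result. Uniformly over each class,
\begin{equation}\label{eq:edge}
\lambda/y\sim\sigma^2x^{-\alpha}\quad\text{as }x\to0 .
\end{equation}

The estimator uses a change of time $z=\Phi(s)$ from $[0,\tau]$ onto $[0,1]$, with $\Phi(s_0)=0$. Under $A(\beta)$ and $C$, take $\Phi=x/\tau$. Under $B$, take a conformal map of $D$ onto an ellipse with foci $0$ and $1$,
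\[
\mathcal E_\rho=\{(2+u+u^{-1})/4:\ 1\le|u|<\rho\},
\]
that carries $[0,\tau]$ onto $[0,1]$. Such a map exists for exactly one $\rho>1$. Indeed, both domains have Riemann maps that are real on the real axis, and the hyperbolic distance between the foci of $\mathcal E_\rho$ decreases continuously from $\infty$ to $0$. We choose $\rho$ so that it equals the hyperbolic distance between $0$ and $\tau$ in $D$.

Let $p_j(z)=\sqrt{2j+\alpha+1}\,P_j^{(\alpha,0)}(1-2z)$ be the Jacobi polynomials orthonormal for $z^\alpha dz$ on $[0,1]$. The kernel $K_k(z,z')=\sum_{j<k}p_j(z)p_j(z')z'^{\,\alpha}$ reproduces polynomials of degree less than $k$. Define
\begin{equation}\label{eq:est}
\hat\lambda(s)=\int_0^\tau K_k(\Phi(s),\Phi(s'))\,|\Phi'(s')|\,d\hat A(s'),\qquad
\hat S_k=\exp\left\{-\left(\int_0^t\hat\lambda\right)_+\right\},
\end{equation}
where $a_+=\max(a,0)$. Of the design, the estimator uses only $\tau$, $s_0$ and $\alpha$. Put
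\[
k_n=\frac{\log n}{2\log\rho}\ \text{ under }B,\qquad k_n=\frac{\log n}{2\log\log n}\ \text{ under }C,\qquad \delta_n=(\log\log n)^{-1/2}.
\]
Finally, let $\gamma_\alpha=\Gamma(\alpha)^{2/(\alpha-1)}$ for $\alpha\ne1$. Its limit at $\alpha=1$ is $\gamma_1=e^{-2\gamma}$, where $\gamma$ is Euler's constant.

\begin{theorem}\label{thm:main}
Assume $R(\alpha)$ and consider class $B$ or $C$. Let
\[
h_n=\frac{\gamma_\alpha}{|\Phi'(s_0)|\,k_n^2}.
\]
\begin{enumerate}
\item[(i)] With $k=\lceil(1+\delta_n)k_n\rceil$, uniformly over the class,
\[
R_n(\hat S_k,\lambda)=G_\lambda(h_n)+o(h_n^{1-\alpha}).
\]
\item[(ii)] Let $\lambda_0$ be interior. For every sequence of estimators $\tilde S_n$ there are hazards $\lambda_n$ in the class, converging uniformly to $\lambda_0$, such that
\[
R_n(\tilde S_n,\lambda_n)\ge G_{\lambda_n}(h_n)-o(h_n^{1-\alpha}).
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:edge}, multiplying $h_n$ by a constant other than one changes $G(h_n)$ by an amount of exact order $h_n^{1-\alpha}$. So the theorem determines the constant in $h_n$, even for $\alpha=1$. Substitution gives the following.

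\begin{corollary}
In the setting of Theorem \ref{thm:main}, the optimal risk $R_n=R_n(\hat S_k,\lambda)$ behaves as follows.
\begin{enumerate}
\item[(i)] If $1/2<\alpha<1$, then $\displaystyle G(0)-R_n\sim\frac{\sigma^2(|\Phi'(s_0)|k_n^2)^{\alpha-1}}{(1-\alpha)\Gamma(\alpha)^2}$.
\item[(ii)] If $\alpha=1$, then $R_n\sim2\sigma^2\log\log n$, whatever $D$ or $\nu$ may be.
\item[(iii)] If $\alpha>1$, then $\displaystyle R_n\sim\frac{\sigma^2(|\Phi'(s_0)|k_n^2)^{\alpha-1}}{(\alpha-1)\Gamma(\alpha)^2}$.
\end{enumerate}
\end{corollary}

Under finite smoothness we smooth only in a window $\{x\le a\}$. Apply \eqref{eq:est} on that window with $\Phi=x/a$, and keep $\hat A$ on the rest of $[0,t]$. The result is
\begin{equation}\label{eq:window}
\hat\Lambda_{a,k}=\int_0^t w\,d\hat A,\qquad
w=\begin{cases}\int_0^1K_k(z,x/a)\,dz,&x\le a,\\ 1,&x>a,\end{cases}
\qquad \hat S_{a,k}=e^{-(\hat\Lambda_{a,k})_+}.
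\end{equation}
For $\alpha=1$ the weight in the window is $1-P_k(1-2x/a)$, where $P_k$ is the Legendre polynomial (Lemma \ref{lem:jacobi}).

\begin{theorem}\label{thm:holder}
Assume $R(\alpha)$ and consider class $A(\beta)$ with $\beta>\max(0,1-\alpha)$. Let $h_n=n^{-1/(2\beta+\alpha+1)}$, $k=\lceil\beta\rceil$ and $a=c_0h_n$.
\begin{enumerate}
\item[(i)] If $c_0>0$ is small enough, there is a $c_1>0$ such that, for large $n$ and all $\lambda$ in the class,
\[
G_\lambda(4c_1h_n)\le R_n(\hat S_{a,k},\lambda)\le G_\lambda(c_1h_n).
\]
\item[(ii)] Let $\lambda_0$ be interior. There is a $c_2>0$ such that every sequence of estimators satisfies $R_n(\tilde S_n,\lambda_n)\ge G_{\lambda_n}(c_2h_n)$ for large $n$, for some hazards $\lambda_n$ in the class converging uniformly to $\lambda_0$.
\item[(iii)] If $\alpha=1$, all these bounds equal $\sigma^2(\log n)/(2\beta+2)+O(1)$, and
\[
\sqrt{n/\log n}\,\big(\hat S_{a,k}-S(t)\big)\Longrightarrow\mathcal N\left(0,\frac{S(t)^2\sigma^2}{2\beta+2}\right).
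\]
\end{enumerate}
\end{theorem}

\section{Deficiency}
\label{sec:def}

The comparison requires the risk of the product-limit estimator to the same accuracy.

\begin{theorem}\label{thm:pl}
Assume $R(\alpha)$. Uniformly over any of the classes $A(\beta)$, $B$ and $C$,
\[
R_n(\hat S_{PL}(t),\lambda)\ \begin{cases}
=G(0)+o\big(n^{-(1-\alpha)/(1+\alpha)}\big),&1/2<\alpha<1,\\
\sim\sigma^2\log n,&\alpha=1,\\
\asymp n^{1-1/\alpha},&\alpha>1.
\end{cases}
\]
If $\alpha=1$, then $\sqrt{n/\log n}\,(\hat S_{PL}(t)-S(t))\Longrightarrow\mathcal N(0,S(t)^2\sigma^2/2)$.
\end{theorem}

Fix a hazard in the class. Let $m(n)$ be the least sample size at which the product-limit estimator has MSE no larger than that of the estimator of Theorem \ref{thm:main} or \ref{thm:holder} based on $n$ observations. The deficiency is $d_n=m(n)-n$.

\begin{corollary}\label{cor:def}
Under the hypotheses of Theorem \ref{thm:main} or \ref{thm:holder}, with the corresponding $h_n$, the following hold.
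\begin{enumerate}
\item[(i)] Let $1/2<\alpha<1$. Under $A(\beta)$, $d_n\asymp nh_n^{1-\alpha}$. Under $B$ or $C$,
\[
d_n\sim\frac{\sigma^2}{(1-\alpha)G(0)}\,nh_n^{1-\alpha}.
\]
\item[(ii)] Let $\alpha=1$. Under $A(\beta)$, $d_n\sim(2\beta+1)n$. Under $B$ or $C$,
\[
d_n\sim\frac{n\log n}{2\log\log n}.
\]
\item[(iii)] Let $\alpha>1$. In all three classes $d_n\asymp(nh_n^{\alpha-1})^\alpha$, and $d_n/n\to\infty$.
\end{enumerate}
\end{corollary}

For $\alpha=1$, the MSE of the product-limit estimator is twice the variance of its normal approximation. If estimators are compared by their limit laws, the efficiency under $A(\beta)$ is therefore $\beta+1$ rather than $2\beta+2$. On this more cautious measure, each derivative of the hazard is worth $n$ further observations.

\section{Bandwidth Selection}
\label{sec:band}

In this section $\alpha=1$. Berg and Politis \cite{BP} aim at a bandwidth rule that adapts automatically to the smoothness class. In the present setting no rule can do so without loss, and the loss can be computed.

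With $w$ as in \eqref{eq:window}, let $\hat v_{a,k}=\int_0^tw^2Y^{-2}dN$. Let $I_{a,k}(c)$ be the interval with centre $\hat\Lambda_{a,k}$ and half-length $c\sqrt{\hat v_{a,k}}$. The following rule is a variant of Lepski's method \cite{Lepski} and of the intersection of confidence intervals \cite{GN}.

\begin{quote}
\textsc{Selection Algorithm}\\
Let $k=\lceil\log n\rceil$, $c=\sqrt{2\log\log n}$ and $H=\lceil\sqrt{\log\log n}\,\rceil+1$. Let $a_0=1/\log\log n$, and $a_j=n^{-j/(2H)}$ for $1\le j<H$. Start from $\vartheta_0=\hat\Lambda_{a_0,k}$. For $j=1,\dots,H-1$, let $\vartheta_j$ be the point of $I_{a_j,k}(c)$ nearest to $\vartheta_{j-1}$. Output $\hat S^*=\exp\{-(\vartheta_{H-1})_+\}$.
\end{quote}

\begin{theorem}\label{thm:adapt}
Assume $R(1)$.
\begin{enumerate}
\item[(i)] Uniformly over each class $B$ or $C$, $R_n(\hat S^*,\lambda)\le(2+o(1))\sigma^2\log\log n$. Uniformly over each class $A(\beta)$ with $\beta>0$,
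\[
R_n(\hat S^*,\lambda)\le(2+o(1))\log\log n\cdot\frac{\sigma^2\log n}{2\beta+2}.
\]
\item[(ii)] Let $\lambda_0$ be interior to $A(\beta)$. Suppose that $R_n(\tilde S_n,\lambda_0)\le(\log n)/r_n$, where $r_n\to\infty$ and $r_n\le\log n$. Then there are hazards $\lambda_n$ in $A(\beta)$, converging uniformly to $\lambda_0$, such that
\[
R_n(\tilde S_n,\lambda_n)\ge(2-o(1))\log r_n\cdot\frac{\sigma^2\log n}{2\beta+2}.
\]
\end{enumerate}
\end{theorem}

An estimator that attains the optimal rate at an analytic $\lambda_0$ has $\log r_n\sim\log\log n$. Hence the factor $2\log\log n$ in (i) cannot be improved, and by Theorem \ref{thm:main} neither can the bound for $B$ and $C$. Part (ii) also shows that an estimator whose efficiency relative to the product-limit estimator tends to infinity at one interior hazard has efficiency tending to zero along a sequence of nearby hazards.

A large finite gain can be had without this danger. The device is the limited translation rule, used for a similar purpose by Bickel \cite{Bickel}.

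\begin{theorem}\label{thm:safe}
Assume $R(1)$ and fix $\beta,c>0$. Let $a=n^{-1/(2\beta+2)}$, let $\vartheta$ be the point of $I_{a,\lceil\beta\rceil}(c)$ nearest to $\vartheta_0$, and let $\hat S^\circ=e^{-\vartheta_+}$. The ratio
\[
R_n(\hat S^\circ,\lambda)\Big/\frac{\sigma^2\log n}{2\beta+2}
\]
is at most $1+c^2+o(1)$ uniformly over $A(\beta)$. Uniformly over each class $B$ or $C$, it tends to $\E(|\mathcal N|-c)_+^2$, where $\mathcal N$ is standard normal.
\end{theorem}

For example, take $\beta=c=1$. Asymptotically, the MSE is at most half that of the product-limit estimator on the whole Lipschitz class. For analytic hazards it is about $0.038$ times that of the product-limit estimator.

\section{Discussion and Conclusions}

When the risk set vanishes, the variance of the product-limit estimator is inflated by the few deaths observed near one end of the interval. Smoothness allows the hazard there to be inferred from times at which more individuals are at risk. For analytic hazards, Theorem \ref{thm:main} states exactly how much of Greenwood's integral can be removed in this way. The exponent $\alpha$ then decides whether the result is a deficiency or a faster rate. At $\alpha=1$, finite smoothness gives a finite gain in efficiency, with no assumption of band limitation.

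The results have several limits. They concern a single time point and a known exponent $\alpha>1/2$. For H\"older classes with $\alpha\neq1$, the cutoff is determined only up to a constant factor. Models in which the entry law of the population is known, such as length-biased sampling, are not covered by the lower bounds. Finally, the expansions involve logarithms, so the limiting efficiencies should not be read as predictions for moderate samples.

\appendix
\section{Technical Proofs}

Constants implied by $\lesssim$ and $O$, and all $o$ terms, are uniform over the class under discussion. In lower bounds they may depend on $\lambda_0$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. Let $\chi=1_{[0,t]}$ and $J=1\{Y>0\}$, with $J/Y=0$ when $Y=0$.

We use the following facts from \cite{ABGK}. The process $M=N-\int Y\lambda$ is a sum of $n$ iid martingales, and $d\langle M\rangle=Y\lambda\,ds$. Given all the $(T_i,C_i)$, the log-likelihood is $\int\log\lambda\,dN-\int Y\lambda\,ds$. In lower bounds we allow the estimator to use all the $(T_i,C_i)$, and we perturb $\lambda$ on $[0,\tau]$ only.

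We also use three classical facts about polynomials \cite{Timan}, with $\|\cdot\|_\infty$ taken over $[0,1]$. A function that is analytic and bounded by $L$ in $\mathcal E_\rho$ is within $2L\rho^{-k}/(\rho-1)$ of a polynomial of degree at most $k$ (Bernstein). A polynomial $q$ of degree at most $k$ satisfies the inequalities of Bernstein and V.~Markov,
\begin{equation}\label{eq:markov}
\sup_{\mathcal E_\rho}|q|\le\rho^k\|q\|_\infty,\qquad \|q^{(j)}\|_\infty\le\frac{(2k^2)^j}{j!}\|q\|_\infty .
\end{equation}

The first lemma reduces upper bounds to deterministic calculations.

\begin{lemma}\label{lem:weights}
Let $w$ be a nonrandom function on $[0,\tau]$ with $|w|\le\kappa x^\alpha$. Put
\[
\hat\Lambda=\int w\,d\hat A,\quad \hat v=\int\frac{w^2}{Y^2}\,dN,\quad W=\int\frac{w^2\lambda}{y},\quad b=\int(w-\chi)\lambda,\quad\varepsilon=\frac{\kappa}{\sqrt{nW}},
\]
and suppose that $\varepsilon\le1$. There is a sum $Z$ of $n$ iid centred variables, each bounded by a constant times $\varepsilon$, such that $\E Z^2=1$ and
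\begin{gather}
\big\|\sqrt{n/W}\,(\hat\Lambda-\Lambda(t)-b)-Z\big\|_2\lesssim\varepsilon,\qquad
\big\|\sqrt{n\hat v/W}-1\big\|_2^2\lesssim\varepsilon,\label{eq:lin}\\
\|\hat\Lambda-\Lambda(t)-b\|_4+\|\sqrt{\hat v}\|_4\lesssim\sqrt{W/n}.\label{eq:four}
\end{gather}
Moreover,
\begin{equation}\label{eq:risk}
R_n(e^{-\hat\Lambda_+},\lambda)^{1/2}=(W+nb^2)^{1/2}+O\big((\kappa+W+nb^2)/\sqrt n\big).
\end{equation}
\end{lemma}

\noindent\textsc{Proof.}
The variable $Y(s)$ is binomial with mean $\bar Y=ny$. It satisfies
\begin{equation}\label{eq:binom}
\|J/Y\|_3\lesssim\min(1,\bar Y^{-1}),\qquad
\E\Big|\frac JY-\frac1{\bar Y}\Big|\lesssim\bar Y^{-3/2},\qquad
\E\, Y\Big(\frac JY-\frac1{\bar Y}\Big)^2\lesssim\bar Y^{-2}.
\end{equation}
The first bound follows from $\E[1/\{(Y+1)(Y+2)(Y+3)\}]\le\bar Y^{-3}$. For the other two, write $1/Y-1/\bar Y=(\bar Y-Y)/(Y\bar Y)$ on $\{Y>0\}$. If $\bar Y\ge1$, use the Cauchy--Schwarz inequality, $\|Y-\bar Y\|_4\lesssim\bar Y^{1/2}$ and $\Prob(Y=0)\le e^{-\bar Y}$. If $\bar Y<1$, use $J/Y\le1$ and $\E(Y-\bar Y)^2\le\bar Y$.

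Now
\[
\hat\Lambda-\Lambda(t)-b=U-\int w(1-J)\lambda,\qquad U=\int\frac{wJ}{Y}\,dM .
\]
Since $|w|/\bar Y\lesssim\kappa/n$, the integral of $w(1-J)\lambda$ has $L^4$ norm at most $\int|w|\lambda e^{-\bar Y/4}\lesssim\kappa/n$. Let $Z=\sqrt{n/W}\int(w/\bar Y)\,dM$. This has the stated properties, and \eqref{eq:binom} gives
\[
\E\big(U-\sqrt{W/n}\,Z\big)^2\lesssim\int w^2\lambda/\bar Y^2\lesssim(\kappa/n)^2 .
\]
This proves the first part of \eqref{eq:lin}.

We have $\langle U\rangle=\int w^2\lambda J/Y$. By \eqref{eq:binom} and the inequalities of Minkowski and Cauchy--Schwarz,
\begin{gather*}
\|\langle U\rangle\|_2\lesssim W/n,\qquad
\E|\langle U\rangle-W/n|\lesssim\int w^2\lambda\bar Y^{-3/2}\lesssim\varepsilon W/n,\\
\E(\hat v-\langle U\rangle)^2=\E\int w^4\lambda J/Y^3\lesssim(\varepsilon W/n)^2 .
\end{gather*}
These bounds and $(\sqrt u-1)^2\le|u-1|$ give the second part of \eqref{eq:lin}. They also give $\|\hat v\|_2\lesssim W/n$. As $\hat v$ is the quadratic variation of $U$, Burkholder's inequality gives \eqref{eq:four}.

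Finally, since $t/L\le\Lambda(t)\le L\tau$, for every real $u$ we have
\begin{equation}\label{eq:delta}
\big|e^{-u_+}/S(t)-1+(u-\Lambda(t))\big|\lesssim(u-\Lambda(t))^2 .
\end{equation}
Together with \eqref{eq:lin} and \eqref{eq:four}, this gives \eqref{eq:risk}. \qed

\medskip
The second lemma solves the extremal problem. Let $\langle f,g\rangle=\int_0^1fgz^\alpha dz$, with norm $\|\cdot\|$. Let $\mathcal P_k$ be the space of polynomials of degree less than $k$. For bounded $\xi$ define
\[
\Pi_k\xi=\sum_{j<k}p_j\int_0^1\xi p_j\,dz,\qquad u_k=\Pi_k1,\qquad V_k=\|u_k\|^2 .
\]
Then
\begin{equation}\label{eq:repr}
\langle\Pi_k\xi,q\rangle=\int_0^1\xi q\,dz\qquad(q\in\mathcal P_k).
\end{equation}

\begin{lemma}\label{lem:jacobi}
Let $\alpha>1/2$.
\begin{enumerate}
\item[(a)] $V_k=\int_{\eta_k}^1z^{-\alpha}dz$, where $0<\eta_k<1$ and $\eta_k\sim\gamma_\alpha k^{-2}$. If $\alpha=1$, then $V_k=2\sum_{j=1}^k1/j$ and $zu_k(z)=1-P_k(1-2z)$.
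\item[(b)] Fix $z_1\in(0,1]$. Let $\xi_1,\xi_2$ be Lipschitz on $[0,z_1]$ and zero on $(z_1,1]$. Then $\|\Pi_k\xi_i\|_\infty\lesssim k^{2\alpha}$. Uniformly over functions $\varphi$ with bounded supremum and Lipschitz constant,
\begin{equation}\label{eq:key}
\langle\varphi\,\Pi_k\xi_1,\Pi_k\xi_2\rangle=\int_{\eta_k}^1\varphi\,\xi_1\xi_2\,z^{-\alpha}dz+o(k^{2\alpha-2}).
\end{equation}
\end{enumerate}
\end{lemma}

\noindent\textsc{Proof.}
(a) By \cite[Section 4.21]{Szego},
\[
P_j^{(\alpha,0)}(1-2z)=\binom{j+\alpha}{j}\,{}_2F_1(-j,j+\alpha+1;\alpha+1;z).
\]
The hypergeometric factor is the derivative of
\[
-\frac{\alpha}{(j+1)(j+\alpha)}\,{}_2F_1(-j-1,j+\alpha;\alpha;z),
\]
which vanishes at $z=1$ by the Chu--Vandermonde identity. With $e_j=\Gamma(j+\alpha)/(\Gamma(\alpha)j!)$, it follows that
\[
\mu_j:=\int_0^1p_j\,dz=\sqrt{2j+\alpha+1}\,\frac{e_j}{j+1}\asymp(j+1)^{\alpha-3/2}.
\]
Since $e_{j+1}=e_j(j+\alpha)/(j+1)$, we have $e_{j+1}^2-e_j^2=(\alpha-1)\mu_j^2$. For $\alpha\ne1$ the sum $V_k=\sum_{j<k}\mu_j^2$ therefore telescopes to
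\[
V_k=\frac{e_k^2-1}{\alpha-1}.
\]
Thus $\eta_k=e_k^{2/(1-\alpha)}$, and $e_k\sim k^{\alpha-1}/\Gamma(\alpha)$ gives the claim. For $\alpha=1$ we have $\mu_j^2=2/(j+1)$, so $\eta_k=e^{-V_k}\sim e^{-2\gamma}k^{-2}$. In that case $1-zu_k$ has degree $k$, equals $1$ at zero, and by \eqref{eq:repr} is orthogonal to $\mathcal P_k$ in $L^2(dz)$. Hence it is $P_k(1-2z)$.

(b) By polarization we may take $\xi_1=\xi_2=\xi$. Write $\xi=\xi_0+\zeta$ and $\varphi=\varphi_0+\tilde\varphi$, where $\xi_0=\xi(0)$ and $\varphi_0=\varphi(0)$. Then $|\zeta|+|\tilde\varphi|\lesssim z$. Two preliminary facts are needed. Each $|p_j|$ is largest at zero \cite[Theorem 7.32.1]{Szego}, where it is $O((j+1)^{\alpha+1/2})$. So
\begin{equation}\label{eq:nik}
\|q\|_\infty\lesssim k^{\alpha+1}\|q\|\qquad(q\in\mathcal P_k).
\end{equation}
Also $\langle zq,p_k\rangle=\langle q,p_{k-1}\rangle\langle zp_{k-1},p_k\rangle$ for $q\in\mathcal P_k$, so
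\begin{equation}\label{eq:top}
|\langle zq,p_k\rangle|\le|\langle q,p_{k-1}\rangle| .
\end{equation}

\emph{Case $\alpha>1$.} Split the integral at $k^{-2}$ and use \eqref{eq:nik}. For $q\in\mathcal P_k$ this gives
\begin{equation}\label{eq:zq}
\int_0^1z|q|\,dz\le k^{-4}\|q\|_\infty+\|q\|\Big(\int_{k^{-2}}^1z^{2-\alpha}dz\Big)^{1/2}=o(k^{\alpha-1})\|q\| .
\end{equation}
Since $\|\Pi_k\zeta\|^2=\int\zeta\,\Pi_k\zeta\,dz$, we get $\|\Pi_k\zeta\|=o(k^{\alpha-1})$. Next apply \eqref{eq:repr} to $zu_k-\langle zu_k,p_k\rangle p_k\in\mathcal P_k$. By \eqref{eq:top} and \eqref{eq:zq},
\[
\langle zu_k,u_k\rangle=\int_0^1 zu_k\,dz-\langle zu_k,p_k\rangle\mu_k
\le\int_0^1z|u_k|\,dz+\mu_{k-1}\mu_k=o(k^{2\alpha-2}).
\]
Hence the left side of \eqref{eq:key} is $\varphi_0\xi_0^2V_k+o(k^{2\alpha-2})$. By (a), so is the right side.

\emph{Case $\alpha=1$.} The function $\psi=\zeta/z$ is bounded, and $\Pi_k\zeta$ is its orthogonal projection on $\mathcal P_k$. So $\|\Pi_k\zeta-\psi\|\to0$. Put $v=P_k(1-2z)$, so that $|v|\le1$ and $\int v^2dz=1/(2k+1)$. By \eqref{eq:repr}, $\langle u_k,\Pi_k\zeta\rangle=\int(1-v)\psi\,dz$. The left side of \eqref{eq:key} therefore equals
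\begin{multline*}
\varphi_0\xi_0^2V_k+\xi_0^2\int\frac{\tilde\varphi}{z}(1-v)^2dz+2\varphi_0\xi_0\int(1-v)\psi\,dz\\
+2\xi_0\int\tilde\varphi\,(1-v)\,\Pi_k\zeta\,dz+\langle\varphi\,\Pi_k\zeta,\Pi_k\zeta\rangle .
\end{multline*}
Replacing $v$ by $0$ and $\Pi_k\zeta$ by $\psi$ changes this by $o(1)$. The result is
\[
\varphi_0\xi_0^2V_k+\int_0^1\frac{\varphi\xi^2-\varphi_0\xi_0^2}{z}\,dz=\int_{\eta_k}^1\frac{\varphi\xi^2}{z}\,dz+O(\eta_k).
\]

\emph{Case $1/2<\alpha<1$.} If $F$ has bounded variation, then $F((1-\cos\theta)/2)$ has Fourier coefficients $O(1/j)$. So the distance from $F$ to $\mathcal P_k$ in the norm $\|\cdot\|$ is $O(k^{-1/2})$. The function $f=z^{-\alpha}\xi$ has finite norm, and $\Pi_k\xi$ is its orthogonal projection. Put $r=f-\Pi_k\xi$. The functions $z^{-\alpha}\zeta$, $\tilde\varphi f$ and $zf$ have bounded variation, since each has at most one jump and has derivative $O(z^{-\alpha})$ elsewhere. By (a),
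\[
\|z^{-\alpha}-u_k\|^2=\frac1{1-\alpha}-V_k=\int_0^{\eta_k}z^{-\alpha}dz\asymp k^{2\alpha-2}.
\]
Because $k^{-1/2}=o(k^{\alpha-1})$, it follows that
\[
\|r\|^2=\xi_0^2\int_0^{\eta_k}z^{-\alpha}dz+o(k^{2\alpha-2}).
\]
As $r$ is orthogonal to $\mathcal P_k$, both $\langle\tilde\varphi f,r\rangle$ and $\langle zf,r\rangle$ are $O(k^{-1/2}\|r\|)$. By \eqref{eq:top},
\[
|\langle z\Pi_k\xi,r\rangle|\le|\langle f,p_{k-1}\rangle|\,\|r\|\lesssim(\mu_{k-1}+k^{-1/2})\|r\|\lesssim k^{-1/2}\|r\| .
\]
Therefore $|\langle\tilde\varphi r,r\rangle|\lesssim\langle zr,r\rangle\lesssim k^{-1/2}\|r\|=o(k^{2\alpha-2})$. Using $\langle f,r\rangle=\|r\|^2$, we obtain
\[
\langle\varphi(f-r),f-r\rangle=\int_0^1\varphi\xi^2z^{-\alpha}dz-\varphi_0\|r\|^2+o(k^{2\alpha-2}),
\]
which gives \eqref{eq:key}.

It remains to bound the supremum. In each case the estimates above show that $\|\Pi_{j'}\xi-\Pi_j\xi\|\lesssim j^{\alpha-1}$ for $j\le j'\le2j$. Apply \eqref{eq:nik} and sum over dyadic $j\le k$ to get $\|\Pi_k\xi\|_\infty\lesssim k^{2\alpha}$. \qed

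\medskip
\noindent\textsc{Proof of Theorem \ref{thm:main}.}

Regard all functions of $s$ as functions of $z=\Phi(s)$, and put
\[
m=1/|\Phi'|,\qquad\xi=\chi m,\qquad\omega=\frac{m\,y}{\lambda z^\alpha},\qquad h^{(k)}=\frac{\gamma_\alpha}{|\Phi'(s_0)|k^2}.
\]
The functions $m$ and $x/z$ are positive and smooth on $[0,1]$. So $\xi$ has the form required in Lemma \ref{lem:jacobi}, and $\omega$ and $1/\omega$ are uniformly bounded and Lipschitz. The point $z=\eta_k$ corresponds to $x\sim h^{(k)}$. By \eqref{eq:edge},
\begin{equation}\label{eq:Gk}
\int_{\eta_k}^1\frac{\xi^2}{\omega}z^{-\alpha}dz=G(h^{(k)})+o(k^{2\alpha-2}).
\end{equation}
If $k\sim k_n$, the right side is $G(h_n)+o(h_n^{1-\alpha})$, again by \eqref{eq:edge}.

(i) We have $\int_0^t\hat\lambda=\int w\,d\hat A$ with $w=z^\alpha(\Pi_k\xi)/m$. By Lemma \ref{lem:jacobi}, we may take $\kappa\lesssim k^{2\alpha}$ in Lemma \ref{lem:weights}, and
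\[
W=\langle\omega^{-1}\Pi_k\xi,\Pi_k\xi\rangle=G(h_n)+o(h_n^{1-\alpha}).
\]
By \eqref{eq:repr}, the bias $b=\int_0^1(z^\alpha\Pi_k\xi-\xi)\lambda\,dz$ is unchanged when an element of $\mathcal P_k$ is subtracted from $\lambda$. The uniform distance from $\lambda$ to $\mathcal P_k$ is $O(\rho^{-k})$ under $B$, by Bernstein's theorem. Under $C$ it is at most $L(\nu\tau)^k/k!$, by Taylor's theorem, and
\[
\log\frac{k!}{(\nu\tau)^k}=\frac{\log n}2\left\{1+\delta_n+O\Big(\frac{\log\log\log n}{\log\log n}\Big)\right\}.
\]
In both cases $|b|\lesssim k^{2\alpha}n^{-1/2-\delta_n/4}$. Since $n^{\delta_n}$ grows faster than every power of $\log n$, part (i) follows from \eqref{eq:risk}.

(ii) We first prove a bound valid for any $k\to\infty$ and any of the three classes. Compute $\omega$ at $\lambda_0$ and let $g=\Pi_k(\xi/\omega)$. Then $\|g\|_\infty\lesssim k^{2\alpha}$. By \eqref{eq:repr}, \eqref{eq:key} and \eqref{eq:Gk}, both
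\begin{equation}\label{eq:g}
Q_1=\int_0^tg\,ds=\langle\Pi_k\xi,g\rangle\quad\text{and}\quad Q_2=\int_0^\tau\frac{g^2y}{\lambda_0}\,ds=\langle\omega g,g\rangle
\end{equation}
are equal to $G_{\lambda_0}(h^{(k)})+o(k^{2\alpha-2})$.

Suppose that $\lambda_\theta=\lambda_0+\theta g$ belongs to the class for $|\theta|\le\theta_n$, and that $\epsilon_n=\theta_n\|g\|_\infty$ satisfies
\begin{equation}\label{eq:small}
\epsilon_n\to0,\qquad\epsilon_n\,G_{\lambda_0}(h^{(k)})=o(k^{2\alpha-2}).
\end{equation}
By \eqref{eq:y}, the quantities $\lambda$, $y$, $S(t)$ and $G$ change only by factors $1+O(\epsilon_n)$ along this family. The Fisher information is thus $nQ_2(1+O(\epsilon_n))$, and the derivative of $S(t)$ in $\theta$ is $-S(t)Q_1$.

The van Trees inequality \cite{GillLevit} bounds the Bayes MSE below by the squared prior mean of this derivative, divided by the sum of the mean Fisher information and the information of the prior. Take the prior density $\theta_n^{-1}\cos^2(\pi\theta/2\theta_n)$ on $[-\theta_n,\theta_n]$, whose information is $\pi^2/\theta_n^2$. For any estimator there is then a $\theta$ such that
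\begin{equation}\label{eq:lower}
\begin{split}
R_n(\tilde S_n,\lambda_\theta)&\ge(1-O(\epsilon_n))\frac{Q_1^2}{Q_2+\pi^2/(n\theta_n^2)}\\
&\ge G_{\lambda_\theta}(h^{(k)})-\frac{\pi^2}{n\theta_n^2}-o(k^{2\alpha-2}).
\end{split}
\end{equation}
The last step uses \eqref{eq:small} and the inequality $u^2/v\ge2u-v$ for $v>0$.

For $B$ and $C$, take $k=\lfloor(1-\delta_n)k_n\rfloor$ and $\theta_n=n^{-1/2+\delta_n/4}$. Then \eqref{eq:small} holds, and $1/(n\theta_n^2)=o(h_n^{1-\alpha})$. Under $B$, \eqref{eq:markov} gives
\[
\theta_n\sup_D|g|\lesssim\theta_nk^{2\alpha}\rho^k\le k^{2\alpha}n^{-\delta_n/4}\to0 .
\]
Under $C$, only derivatives of order $j<k$ are nonzero, and \eqref{eq:markov} gives
\[
\theta_n\nu^{-j}\Big\|\frac{d^jg}{ds^j}\Big\|_\infty\lesssim\theta_nk^{2\alpha}\frac{(2k^2/\nu\tau)^j}{j!}\le\theta_nk^{2\alpha}k^ke^{2k/\nu\tau}\to0,
\]
because $k^k\le n^{(1-\delta_n)/2}$ and $k=o(\delta_n\log n)$. As $\lambda_0$ is interior, the family lies in the class for large $n$. Now \eqref{eq:lower} proves (ii). \qed

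\medskip
\noindent\textsc{Proof of Theorem \ref{thm:holder}.}

Write $h=h_n$.

(i) In the window, $w=z^\alpha u_k(z)$ with $z=x/a$. Here $k$ is fixed, so we may take $\kappa\asymp a^{-\alpha}$. By \eqref{eq:edge} and Lemma \ref{lem:jacobi}(a),
\begin{equation}\label{eq:W}
W=G(a)+(1+o(1))\sigma^2a^{1-\alpha}V_k,
\end{equation}
which equals $G(\eta_ka)+o(a^{1-\alpha})$. By \eqref{eq:repr} and Taylor's theorem, $|b|\lesssim a^{\beta+1}$. Hence $nb^2\lesssim c_0^{2\beta+\alpha+1}a^{1-\alpha}$, with a constant independent of $c_0$.

The remainder in \eqref{eq:risk} is $O(\kappa/\sqrt n)=O(h^{\beta+(1-\alpha)/2})$. The order of $W$ is $1$, $\log n$ or $h^{1-\alpha}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. In each case $\varepsilon\to0$, and squaring \eqref{eq:risk} gives
\[
R_n=G(\eta_ka)+nb^2+o(h^{1-\alpha}).
\]
Both $G(\eta_ka/2)-G(\eta_ka)$ and $G(\eta_ka)-G(2\eta_ka)$ are eventually at least a fixed multiple of $a^{1-\alpha}$. So (i) holds for small $c_0$, with $c_1=\eta_kc_0/2$.

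(ii) Use \eqref{eq:lower} with $k=\lceil(c_3h)^{-1/2}\rceil$, where $c_3$ is a large constant. By \eqref{eq:markov} and interpolation between consecutive derivatives, the $\beta$-H\"older norm of $g$ is $O(k^{2\alpha+2\beta})$. We can therefore take $\theta_n=c_4k^{-2\alpha-2\beta}$, with $c_4>0$ independent of $c_3$. Then $\epsilon_n=O(h^\beta)$, and \eqref{eq:small} holds because $\beta>\max(0,1-\alpha)$. Moreover,
\[
1/(n\theta_n^2)\lesssim c_3^{-(2\beta+\alpha+1)}(c_3h)^{1-\alpha}.
\]
For large $c_3$, the term $\pi^2/(n\theta_n^2)$ is less than half of $G(h^{(k)})-G(2h^{(k)})$. Since $h^{(k)}\le\tau\gamma_\alpha c_3h$, part (ii) holds with $c_2=2\tau\gamma_\alpha c_3$.

(iii) For $\alpha=1$ we have $\lambda/y=\sigma^2/x+O(x^{\min(\beta,1)-1})$, so $G(h)=\sigma^2\log(1/h)+O(1)$. Also $nb^2=O(1)$ and $\varepsilon\to0$. The limit law follows from \eqref{eq:lin}, Lindeberg's theorem and \eqref{eq:delta}. \qed

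\medskip
\noindent\textsc{Proof of Theorem \ref{thm:pl}.}

Let $S_J(s)=\exp(-\int_0^sJ\lambda)$ and $F=\hat S_{PL}/S_J$, so that $0\le F\le e^{L\tau}$ on $[0,\tau]$. Duhamel's equation \cite[Section IV.3]{ABGK} states that
\[
F(s)-1=-\int_0^sF_-\,\frac JY\,dM .
\]
Put $i_n=\int_0^t\lambda\E(J/Y)$. Split this integral at $x=n^{-1/\alpha}$ and use \eqref{eq:binom}. For $\alpha<1$ we get
\[
ni_n=G(0)+O\big(n^{-(1-\alpha)/\alpha}+n^{-1/2}\log n\big).
\]
For $\alpha=1$ we get $ni_n=\sigma^2\log n+O(1)$. For $\alpha>1$ we get $i_n\asymp n^{-1/\alpha}$, where the lower bound uses $\E(J/Y)\ge1/(2\bar Y)$ for large $\bar Y$. In every case, $n^{-1/\alpha}\lesssim\int_0^t\min(1,1/\bar Y)\asymp i_n$.

The martingale isometry gives $\|F(s)-1\|_2^2\lesssim i_n$ for $s\le t$. Applying it again,
\[
\big|\E(F(t)-1)^2-i_n\big|\le\int_0^t\lambda\,\|F_-^2-1\|_2\,\|J/Y\|_2\lesssim i_n^{3/2}.
\]
Also $\|S_J(t)/S(t)-1\|_2\lesssim\int_0^te^{-\bar Y/2}\lesssim i_n$. Hence $R_n(\hat S_{PL}(t),\lambda)=ni_n(1+O(\sqrt{i_n}))$. This gives all three risk statements, since $(1-\alpha)/(1+\alpha)<\min\{1/2,(1-\alpha)/\alpha\}$ for $1/2<\alpha<1$.

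Now let $\alpha=1$. The sum of the squared jumps of $\hat A$ on $[0,t]$ has mean $i_n$. So $-\log\hat S_{PL}(t)=\hat A(t)+O_P(n^{-1}\log n)$. The part of $\hat A(t)$ coming from $\{x<n^{-1/2}\}$ has mean $O(n^{-1/2})$. To the rest apply Lemma \ref{lem:weights} with $w=\chi1\{x\ge n^{-1/2}\}$. Here $\kappa=\sqrt n$, $b=O(n^{-1/2})$ and $W\sim\frac12\sigma^2\log n$. Thus $\varepsilon\to0$, and the limit law follows. \qed

\medskip
\noindent\textsc{Proof of Corollary \ref{cor:def}.}

The product-limit estimator has positive MSE at every sample size, so $m=m(n)\to\infty$. Let $R_n$ be the risk of the smoothed estimator. By Theorem \ref{thm:pl},
\[
\frac mn=\frac{G(0)}{R_n}+o(h_n^{1-\alpha}),\qquad\frac{\sigma^2\log m}{m}\sim\frac{R_n}{n},\qquad m^{-1/\alpha}\asymp\frac{R_n}{n}
\]
in the three cases respectively. The first relation uses $h_n\ge n^{-1/(1+\alpha)}$. Insert $R_n$ from Theorem \ref{thm:main}(i) or \ref{thm:holder}(i). \qed

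\medskip
\noindent\textsc{Proof of Theorem \ref{thm:adapt}.}

(i) Attach the index $j$ to the quantities of Lemma \ref{lem:weights} for the window $a_j$, and write $I_j=I_{a_j,k}(c)$. By \eqref{eq:markov} we may take $\kappa_j=2k^2/a_j$. So $\varepsilon_j$ is smaller than every negative power of $\log n$, uniformly in $0\le j<H$. Formula \eqref{eq:W} holds uniformly in $k$, and gives
\[
W_0\sim2\sigma^2\log\log n,\qquad W_j\sim\frac{j}{2H}\,\sigma^2\log n\quad(1\le j<H).
\]
Under $B$ or $C$, $|\lambda^{(k)}|/k!$ grows at most geometrically in $k$. Since $|P_k|\le1$ and $a_j\le a_0\to0$, Taylor's theorem gives $nb_j^2\to0$ for all $j\ge0$. Under $A(\beta)$ we have $|b_j|\lesssim a_j^{\beta+1}$, so $nb_j^2\lesssim1$ for $j\ge j_*=\lceil H/(\beta+1)\rceil$. For large $n$, $j_*<H$.

Bernstein's inequality gives $\Prob(|Z_j|>u)\le2\exp\{-u^2/(2+O(\varepsilon_j)u)\}$. This is $O(e^{-u^2/2})$ for $u\le\varepsilon_j^{-1/3}$, and $O(e^{-u/3})$ for larger $u$. Hence $\E(|Z_j|-c)_+^2\lesssim e^{-c^2/2}=1/\log n$. For every $j\ge1$ with $nb_j^2\lesssim1$, \eqref{eq:lin} now gives
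\begin{equation}\label{eq:dist}
n\E\dist(\Lambda(t),I_j)^2\lesssim W_j\E(|Z_j|-c)_+^2+nb_j^2+c^2W_j\varepsilon_j\lesssim1 .
\end{equation}

If $\vartheta'$ is the point of an interval $I$ nearest to $\vartheta$, then $|\vartheta'-u|\le\max\{|\vartheta-u|,\dist(u,I)\}$ for every $u$. Therefore, for each $j$,
\[
(\vartheta_{H-1}-\Lambda(t))^2\le(\vartheta_j-\Lambda(t))^2+\sum_{i>j}\dist(\Lambda(t),I_i)^2 .
\]
Under $B$ or $C$ take $j=0$. By \eqref{eq:dist},
\[
n\E(\vartheta_{H-1}-\Lambda(t))^2\le(1+o(1))W_0+O(H)=(1+o(1))W_0 .
\]
Under $A(\beta)$ take $j=j_*$. Since $\vartheta_{j_*}\in I_{j_*}$ and $c\to\infty$, the same mean is at most $(1+o(1))c^2W_{j_*}$, and $W_{j_*}\sim\sigma^2(\log n)/(2\beta+2)$.

Finally, $\vartheta_{H-1}\in I_{H-1}$, so \eqref{eq:four} gives $\|\vartheta_{H-1}-\Lambda(t)\|_4\lesssim c\sqrt{(\log n)/n}$. By \eqref{eq:delta}, both bounds carry over to $R_n(\hat S^*,\lambda)$.

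(ii) We use a two-point argument of the type in \cite{Lepski,BL}. Take $g$ as in \eqref{eq:g}, with $k=\lfloor n^{1/(4\beta+4)}/\log n\rfloor$. Then $Q_1\sim Q_2\sim\sigma^2(\log n)/(2\beta+2)$. Fix $\delta\in(0,1)$ and put
\[
u^2=2(1-\delta)\log r_n,\qquad\theta=\frac{u}{\sqrt{nQ_2}},\qquad\lambda_1=\lambda_0+\theta g .
\]
The $\beta$-H\"older norm of $\theta g$ is $O(\theta k^{2+2\beta})=o(1)$, so $\lambda_1$ belongs to the class. The two values of $S(t)$ differ by an amount $\Delta$ with $n\Delta^2\sim S(t)^2u^2Q_2$.

Under $\lambda_1$, the log-likelihood ratio of $\lambda_1$ to $\lambda_0$ is
\[
\int\log\frac{\lambda_1}{\lambda_0}\,dM+\int Y\Big(\lambda_1\log\frac{\lambda_1}{\lambda_0}-\lambda_1+\lambda_0\Big)ds .
\]
The first term has mean zero and variance $(1+o(1))u^2$. The second has mean $(1+o(1))u^2/2$. It is a sum of independent nonnegative terms bounded by $o(1)$, so its variance is $o(u^2)$. By Chebyshev's inequality, with $\Prob_1$-probability tending to one the likelihood ratio is at most $e^{(1+\delta)u^2/2}=r_n^{1-\delta^2}$.

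Let $\Omega$ be the event that $\tilde S_n$ differs by more than $\delta\Delta$ from the value of $S(t)$ under $\lambda_0$. The hypothesis and Markov's inequality give $\Prob_0(\Omega)=O(1/r_n)$. Hence
\[
\Prob_1(\Omega)\le o(1)+r_n^{1-\delta^2}\Prob_0(\Omega)\to0 .
\]
Outside $\Omega$, the error under $\lambda_1$ is at least $(1-\delta)\Delta$. Thus
\[
R_n(\tilde S_n,\lambda_1)\ge(2-o(1))(1-\delta)^3Q_2\log r_n .
\]
Let $\delta$ tend to zero sufficiently slowly. \qed

\medskip
\noindent\textsc{Proof of Theorem \ref{thm:safe}.}

Let $W$, $Z$ and $b$ refer to the estimator $\hat\Lambda_{a,\lceil\beta\rceil}$. In each of the classes, $W\sim\sigma^2(\log n)/(2\beta+2)$, $nb^2=O(1)$ and $\varepsilon\to0$. Put $\mu=b_0\sqrt{n/W}$, where $b_0$ is the nonrandom bias term of $\vartheta_0$. We have $W_0=o(W)$. The nearest point of an interval to a given point is the median of that point and the two endpoints, and is a Lipschitz function of the three. So \eqref{eq:lin} gives
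\[
\Big\|\sqrt{n/W}\,(\vartheta-\Lambda(t))-\operatorname{med}(Z-c,\mu,Z+c)\Big\|_2\to0 .
\]
By Lindeberg's theorem and $\E Z^2=1$, the variable $Z$ can be coupled with a standard normal $\mathcal N$ so that $\|Z-\mathcal N\|_2\to0$, uniformly over the class. Stein's identity gives the risk of soft thresholding, as in \cite{DJ}:
\[
\E\operatorname{med}(\mathcal N-c,\mu,\mathcal N+c)^2=1-2\Prob(|\mathcal N-\mu|\le c)+\E\min\{(\mathcal N-\mu)^2,c^2\}\le1+c^2 .
\]
Under $B$ or $C$ we have $\mu\to0$, and the left side tends to $\E(|\mathcal N|-c)_+^2$. As before, \eqref{eq:four} and \eqref{eq:delta} carry these conclusions over to $\hat S^\circ$. \qed

\end{document}
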